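# Score-Based Root Selection in Overfitted Normal Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Seo and Kim proposed ranking the roots of a normal mixture likelihood equation after deleting $k$ observations, chosen either by their likelihood terms or by their scores. They found empirically that scores work better. We determine what these rules select when the fitted mixture has more components than the true one. The dimension $p$, the number of components and $k$ are fixed, $n\to\infty$, and every local maximizer is a candidate.

With one surplus component and $k>p$, the score-based rule selects a root whose covariance eigenvalues are at least $(\log n)^{-C}$ and whose log likelihood ratio against the truth is $O(\log\log n)$. For every $k$, the likelihood-based rule selects a spurious root, with a polynomially small covariance determinant and a log likelihood ratio of order $\log n$. So does the score-based rule when $k<p$; its behavior at $k=p$ is left open. With two or more surplus components, both rules fail for every $k$. We give an affine equivariant deletion rule, with no tuning constant, that succeeds for any fixed number of surplus components.

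*Key words:* Deleted likelihood, Normal mixture, Order selection, Score function, Spurious local maximizer.

## 1. Introduction

A normal mixture likelihood with unrestricted covariance matrices is unbounded. It also has local maximizers at which one component fits a few observations lying near a hyperplane [5, 17]. The usual remedies constrain the covariances [10] or penalize them [4].

Seo and Kim [18] instead left the likelihood equation alone and changed how its roots are ranked. At each root they discard either the $k$ largest log likelihood terms, a device from [19], or the terms of the $k$ observations with the longest score vectors. Kim and Seo [13] later introduced a gradient-based variant and studied its use in order selection numerically. The theory in these papers concerns consistency. It does not separate the likelihood-based rule from the score-based rule, although the simulations in [18] clearly favor scores when components are poorly separated.

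We ask whether scores have a real advantage, and where it ends. We study the limiting case of poor separation, in which the model has surplus components. The likelihood-based rule turns out to be defeated by a spurious component that hides in the tail, below the mode of the fitted density. The score-based rule detects such a component, and rejects it when $k>p$. Given two surplus components, however, one can act as a *decoy* that attracts all the deletions while the other overfits. A separate deletion quota for each component removes this weakness.

The main tool is a bound on the deleted likelihood that is uniform over nearly singular mixtures and sharp up to $O(\log\log n)$. The closest results we know keep the components away from singularity. For Gaussian location mixtures, Liu and Shao [16] found the $\log\log n$ growth of the likelihood ratio in a homogeneity test, and Gassiat and van Handel [7] showed that $\log\log n$ is the minimal order of a strongly consistent penalty when the means are bounded. Keribin [12] treated order estimation on compact parameter sets. Kasahara and Shimotsu [11] tested the order of multivariate normal mixtures using covariance penalties. Our order selection result needs neither a bound nor a penalty on the component parameters.

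Section 2 gives two motivating examples, and Section 3 defines the criteria. Section 4 states the results, and Section 5 discusses their limits. The proofs are in the Appendix.

## 2. Motivating examples

**Example 1.** Seo and Kim [18] fitted two bivariate components to the hemophilia data and found 14 local maximizers. For each $k=1,\dots,4$, the likelihood-based rule chose a root with a small, flat cluster. For $k=2,3,4$, the score-based rule chose the root closest to the known classification.

**Example 2.** The following calculation is heuristic; Theorem 2 makes its conclusion rigorous. Fit two components to a standard normal sample, and take $k=2$. For $0<a<2$, about $n^{a/2}$ observations fall where the true density is about $n^{a/2-1}$. The closest two are about $n^{-a}$ apart. A component of weight $2/n$ placed on this pair has height about $n^{a-1}$, and it raises the log likelihood by about $a\log n$.

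The score-based rule always deletes the pair. The resulting gain is $(2-a)\log n$, which is largest as $a\to0$. The likelihood-based rule deletes the pair only if it rises above the mode, that is, if $a>1$. Its gain is $\min(a,2-a)\log n$, which is largest at $a=1$. It therefore prefers a component with standard deviation about $1/n$.

## 3. Deleted likelihood criteria

Let $X_1,\dots,X_n$ be a random sample from $f_0$, a mixture of $m_0$ distinct nonsingular normal densities on $\mathbb R^p$ with positive weights. We fit
$$f_\theta=\sum_{j=1}^m\pi_j\phi_j,\qquad \phi_j=\phi(\cdot\,;\mu_j,\Sigma_j).$$
As in [18], the coordinates of $\theta$ are $\pi_1,\dots,\pi_{m-1}$, the $\mu_j$ and the $\operatorname{vech}\Sigma_j$. The number of surplus components is $s=m-m_0$.

A *root* is a stationary point of $\ell(\theta)=\sum_i\log f_\theta(X_i)$ with positive weights and nonsingular covariances. Let $Q$ be any set of roots that contains all local maximizers. A root is *selected* by a criterion if it belongs to $Q$ and comes within 1 of the supremum over $Q$. Our results hold for every selected root.

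Put $\ell_0=\sum_i\log f_0(X_i)$ and, for a set $I$ of indices,
$$\Delta(\theta)=\ell(\theta)-\ell_0,\qquad G_I(\theta)=\sum_{i\notin I}\log f_\theta(X_i)-\ell_0 .$$
Subtracting $\ell_0$ does not affect the ranking of roots. Ties below are broken arbitrarily.

### 3.1. Likelihood-based and score-based deletion

Let $u_i=\nabla_\theta\log f_\theta(X_i)$. The criterion $G^{\rm lik}$ is $G_I$ with $I$ indexing the $k$ largest values of $f_\theta(X_i)$. The criterion $G^{\rm sc}$ is $G_I$ with $I$ indexing the $k$ largest values of $\|u_i\|$. Thus $G^{\rm lik}=\min_{|I|=k}G_I\le G^{\rm sc}$.

### 3.2. Componentwise deletion

Define
$$\gamma_{ij}=\frac{\phi_j(X_i)}{f_\theta(X_i)},\qquad d_{ij}=\gamma_{ij}-\log f_\theta(X_i).$$
For $j=1,\dots,m$ in turn, delete the $p+1$ remaining observations with the largest $d_{ij}$. Let $G^{\rm cw}$ be the resulting $G_I$, so that $|I|=m(p+1)$.

The ratio $\gamma_{ij}$ is the summand of Lindsay's gradient function [15]; compare the gradient-based deletion of [13]. It locates the observations that support a narrow component. The second term directs the quota of a broad component to the tails.

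An invertible affine transformation of the data preserves $\gamma_{ij}$ and shifts all log densities equally. The rule is therefore affine equivariant.

## 4. Asymptotic behavior of the selected roots

Write $L=\log n$. The letters $c,C$ denote positive constants that may depend on $f_0$, $m$ and other fixed integers such as $k$. We write
$$A\preceq B\quad\text{if}\quad A\le B+C\log L,$$
and $A\simeq B$ if $A\preceq B\preceq A$. The symbol $\asymp$ means that a ratio lies between two positive constants. **All assertions about the sample hold on events whose probability tends to one.**

We measure degeneracy by
$$t_j=-\tfrac12\log\det\Sigma_j,\qquad t=\max_jt_j .$$
At a root, all covariance eigenvalues are at most $CL$ (Lemma 1). Hence $t\simeq0$ means that they are all at least $L^{-C}$. In contrast, $t\succeq cL$ means that some determinant is polynomially small in $n$.

The *core* of component $j$ is the ellipsoid
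$$E_j=\{x:(x-\mu_j)^T\Sigma_j^{-1}(x-\mu_j)\le L^2\}.$$
Let $R=c_0\sqrt L$, where $c_0$ is so large that $P(|X_1|>R)\le n^{-3}$. Let $\Theta_n$ consist of the mixtures with at most $m$ components, nonnegative weights, $|\mu_j|\le R$, and covariance eigenvalues in $[n^{-2p-4},R^2]$. Lemma 1 shows that $\Theta_n$ contains every root.

**Theorem 1.** *Fix $m\ge1$ and $k\ge0$. The following holds simultaneously for all $\theta\in\Theta_n$, all $I$ with $|I|\le k$, and all disjoint sets $I_j\subset I$ such that $X_i\in E_j$ for $i\in I_j$:*
$$G_I(\theta)\preceq |I|\,L+\sum_j\big(p-|I_j|\big)\,t_j. \tag{4.1}$$

**Proof.** See Appendix A.1.

Thus a narrow component can earn $p\,t_j$, and it pays $t_j$ for each deletion from its core. The next result shows that local maximizers attain this bound.

**Proposition 1.** *Let $m=m_0+s$ with $s\ge0$, and fix integers $r_1,\dots,r_s\ge p+1$. There is a constant $K$ with the following property. If the nonrandom numbers $a_j=a_j(n)$ satisfy*
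$$K\log L\le a_j\le \frac{r_j}{r_j-p}L-K\log L,$$
*then there are a local maximizer $\theta$ and disjoint index sets $J_1,\dots,J_s$, with $|J_j|=r_j$, such that:*

*(a) $t_j\simeq a_j$ for $j\le s$, $t_j\simeq0$ for $j>s$, and $\Delta(\theta)\simeq p\sum_ja_j$.*

*(b) For $i\in J_j$, we have $\log f_\theta(X_i)\simeq a_j-L$. The $\pi_j$-coordinate of $u_i$ lies in $[0.8n/r_j,\,1.2n/r_j]$, and its other coordinates are at most $L^Ce^{2a_j}$ in absolute value.*

*(c) For every other $i$, we have $f_\theta(X_i)\asymp f_0(X_i)$, $\max_j\gamma_{ij}\le C$ and $\|u_i\|\le CL$.*

**Proof.** See Appendix A.3.

We now compare the two rules of [18].

**Theorem 2.** *Let $m=m_0+1$ and fix $k\ge1$.*

*(i) If $k>p$, every root selected by $G^{\rm sc}$ has $t\simeq0$ and $\Delta\simeq0$.*

*(ii) If $k\ge p$, every root selected by $G^{\rm lik}$ has $t\succeq L$ and $\Delta\succeq pL$. If $k>p$, it has $t\simeq L$ and $\Delta\simeq pL$.*

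*(iii) If $k<p$, every root selected by either criterion has $t\simeq(p+1)L$ and $\Delta\succeq pL$.*

**Proof.** See Appendix A.4.

The advantage of scores does not survive a second surplus component.

**Theorem 3.** *Let $m=m_0+s$ with $s\ge2$, and fix any $k\ge1$. Every root selected by $G^{\rm lik}$ or $G^{\rm sc}$ has $t\succeq L/4$ and $\Delta\succeq(s-1)pL/2$.*

**Proof.** See Appendix A.5.

Componentwise deletion is not misled by decoys.

**Theorem 4.** *For every fixed $m\ge m_0$, every root selected by $G^{\rm cw}$ has $t\simeq0$ and $\Delta\simeq0$.*

**Corollary 1.** *Fix $M\ge m_0$. For $m\le M$, let $\hat\theta_m$ be selected by $G^{\rm cw}$, omitting any order for which $Q$ is empty. Suppose that $c_n/\log\log n\to\infty$ and $c_n/n\to0$. Then the maximizer of $\ell(\hat\theta_m)-mc_n$ equals $m_0$ with probability tending to one. This includes BIC.*

**Proof.** See Appendix A.6 for both results.

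**Remark 1.** These results also cover correctly specified models with very poor separation. Let the data come from an $m$-component mixture $f_n$ for which $n\int(f_n-f_0)^2/f_0$ is bounded. The likelihood ratio of the sample then has a bounded second moment under $f_0$. Hence all the conclusions above remain valid, and $\sum_i\log(f_n/f_0)(X_i)=O_P(1)$. In the situations of Theorem 2(ii), (iii) and Theorem 3, the chi-squared likelihood ratio region used in [18] therefore has coverage tending to zero.

## 5. Discussion

With one surplus component, deleting $p+1$ observations by score excludes polynomially degenerate roots, whereas no fixed number of deletions by likelihood does. With more surplus components, increasing $k$ does not help either rule, but dividing the deletions among the components does.

We have not determined what the score-based rule selects when $s=1$ and $k=p$, which is the value recommended in [18] for two components. This is an exact first-order tie. By (A.4) below, all roots have $G^{\rm sc}\preceq pL$, and every root in Proposition 1 has $G^{\rm sc}\simeq pL$, whatever the value of $a_1$.

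The results assume that all local maximizers are available, and a few EM runs may miss those that drive them. The conclusion $t\simeq0$, $\Delta\simeq0$ does not exclude components of small weight, and it does not give a chi-squared limit. Finally, the constants multiplying $\log\log n$ are not explicit, and we have not studied finite-sample performance.

## Appendix: Proofs

Let $B=\{|x|\le R\}$. We use three properties of the sample.

**(S1)** Every $X_i$ lies in $B$ and satisfies $f_0(X_i)\ge n^{-1}L^{-p}$.

The failure probability is at most $n^{-2}+L^{-p}|B|$, which tends to zero.

**(S2)** Every ellipsoid or slab $A$ contains at most $2nP(A)+CL$ observations.

This is the Vapnik–Chervonenkis relative deviation inequality [2, Theorem 5.1].

**(S3)** Every simplex spanned by $p+1$ observations has volume at least $n^{-p-1}/L$.

To see this, bound $f_0$ by a multiple of one spherical normal density. The volume of a Gaussian simplex is distributed as a constant times a product $\chi_1\cdots\chi_p$ of independent chi variables. Since $\chi_1$ has a bounded density and $E\chi_a^{-1}<\infty$ for $a\ge2$, the probability of a volume below $v$ is at most $Cv$. A union bound gives (S3).

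### A.1. Proof of Theorem 1

The proof combines the square-root likelihood bound of [22], local entropy as in [7], and local envelopes as in [8]. Assigning a separate price to each scale is familiar from multiscale testing [6]. We may assume that there are exactly $m$ components, with zero weights allowed.

*Step 1: localization.* Put
$$B^*=\{|x|\le L^2\},\qquad \bar f_\theta=(f_\theta+n^{-3})1_{B^*},\qquad h^2(\theta)=\int\big(\bar f_\theta^{1/2}-f_0^{1/2}\big)^2 .$$
On $\Theta_n$ we have $|\int\bar f_\theta-1|\le n^{-2}$. The derivatives of $\log\bar f_\theta(x)$ in $\theta$ are at most $n^C$ for $x\in B^*$. These log densities therefore have a uniform $n^{-2}$-net of size $n^C$.

For fixed $\theta$,
$$E\prod_i(\bar f_\theta/f_0)^{1/2}(X_i)\le\exp\{-nh^2(\theta)/2+1/n\}.$$
Markov's inequality and a union bound over the net give, for all $\theta\in\Theta_n$,
$$\Delta(\theta)\le\sum_i\log(\bar f_\theta/f_0)(X_i)\le-nh^2(\theta)+CL. \tag{A.1}$$
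Since $\log\bar f_\theta\ge-3L$ on $B^*$, we also have $G_I\le-nh^2+CL$. The right side of (4.1) is at least $-CL$. It therefore suffices to treat those $\theta$ with $h(\theta)\le\delta:=L/\sqrt n$.

*Step 2: cells.* Let $\eta=L^{-5}$. On the pairs $(\mu,\Sigma)$, both the Fisher–Rao metric and the measure $(\det\Sigma)^{-(p+2)/2}d\mu\,d\Sigma$ are affine invariant. Take a maximal $\eta$-separated set of the pairs allowed in $\Theta_n$. The balls of radius $\eta/2$ about its points are disjoint, and each has measure at least $L^{-C}$. Hence
$$\sum_{\text{points}}(\det\Sigma)^{p/2}\le L^C\int(\det\Sigma)^{-1}d\mu\,d\Sigma ,$$
where the integral is over $|\mu|\le2R$ and eigenvalues in $[n^{-2p-4}/2,\,2R^2]$.

In Cholesky coordinates $\Sigma=TT^T$, the integrand becomes $2^p\prod_{a=1}^pT_{aa}^{p-1-a}$. All the exponents are at least $-1$, all entries are at most $2R$ in absolute value, and $T_{aa}\ge n^{-C}$. So the integral is at most $L^C$.

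Partition the pairs by their nearest point of the separated set. Partition the range of each weight into $[0,n^{-b}]$, where $b=p(p+2)+7$, and $O(L/\eta)$ intervals with endpoint ratio at most $1+\eta$. Taking products partitions $\{h\le\delta\}$ into nonrandom cells. Choose a point $\theta^*$ in each nonempty cell, and mark its quantities with a star. Then
$$\sum_{\text{cells}}\exp\Big(-p\sum_jt_j^*\Big)\le L^C. \tag{A.2}$$

Within a cell, $t_j=t_j^*+O(\eta)$, and $E_j$ lies in the concentric double $2E_j^*$. In coordinates that standardize $\phi_j^*$, the function $\log(\phi_j/\phi_j^*)$ is a quadratic with coefficients $O(\eta)$.

*Step 3: covering one cell.* On $B^*$ put
$$\psi_\theta=\bar f_\theta/\bar f_{\theta^*}-1,\qquad \|g\|^2=\int_{B^*}g^2\,(f_0+\bar f_{\theta^*}).$$
A weighted component is $O(n^{-7})$ outside $E_j^*$, and is so everywhere if its weight is at most $n^{-b}$. Summing over the components of larger weight, we get
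$$\psi_\theta=\sum_j1_{E_j^*}\frac{\pi_j^*\phi_j^*}{\bar f_{\theta^*}}\,(e^{P_j}-1)+O(n^{-4}),$$
where each $P_j$ is a quadratic with $|P_j|\le CL^{-3}$ on $E_j^*$. In particular, $\|\psi_\theta\|_\infty\le CL^{-3}$.

Expand each exponential to degree $\lceil L\rceil$. This shows that $\psi_\theta$ is uniformly within $n^{-3}$ of a linear space $V$ that depends only on the cell and has dimension at most $CL^p$.

Because $h(\theta),h(\theta^*)\le\delta$, we have $\int\psi_\theta^2\bar f_{\theta^*}\le C\delta^2$. The inequality $f_0\le2\bar f_{\theta^*}+2(f_0^{1/2}-\bar f_{\theta^*}^{1/2})^2$ then gives $\|\psi_\theta\|\le C\delta$. Let $(e_a)$ be an orthonormal basis of $V$. Outside one null set, the class $\{\psi_\theta\}$ has the envelope
$$\Psi=C\delta\Big(\sum_ae_a^2\Big)^{1/2}+n^{-3},\qquad\|\Psi\|\le L^C\delta .$$

The subgraphs of the $\psi_\theta$, for all $n$ and all cells, belong to a single family definable in the real exponential field. Every such family has finite VC dimension [14, 21]. A VC-subgraph class with envelope $\Psi$ can be covered by $C(1+\|\Psi\|/\varepsilon)^C$ balls of $L_2$ radius $\varepsilon$, where $C$ depends only on the VC dimension [20, Theorem 2.6.7].

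Take $\varepsilon=1/(L\sqrt n)$. We obtain at most $L^C$ nonrandom centers $\omega$ in the cell, such that each $\theta$ in the cell has a center with $\|\psi_\theta-\psi_\omega\|\le\varepsilon$.

*Step 4: passing to the center.* For such a pair, put $g=\bar f_\theta/\bar f_\omega-1$ on $B^*$ and $g=0$ elsewhere. Then $\|g\|_\infty\le CL^{-3}$ and $\|g\|\le2\varepsilon$. By the Cauchy–Schwarz inequality,
$$\Big|\int gf_0\Big|\le\Big|\int g\,(f_0-\bar f_\omega)\Big|+2n^{-2}\le C\delta\varepsilon+2n^{-2}\le C/n .$$
Bernstein's inequality bounds the probability that $\sum_i\{g(X_i)-Eg(X_i)\}>1$ by $e^{-cL^2}$. The functions $g$ from all cells together have a uniform $Cn^{-2}$-net of size $n^C$. Hence $\sum_ig(X_i)\le C$ for all of them simultaneously. Since $\log(1+g)\le g$ and $|I|\le k$,
$$\sum_{i\notin I}\log f_\theta(X_i)\le\sum_{i\notin I}\log\bar f_\omega(X_i)+C. \tag{A.3}$$

*Step 5: a first moment.* Put $D_0=B$ and $D_j=2E_j^*$. For a center $\omega$ and nonnegative integers $q=(q_0,\dots,q_m)$ with sum $|q|\le k$, define
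$$Z_{\omega,q}=\sum_{(I_0,\dots,I_m)}\ \prod_{j=0}^m\prod_{i\in I_j}\frac{1_{D_j}(X_i)}{f_0(X_i)}\ \prod_{i\notin\cup_jI_j}\frac{\bar f_\omega(X_i)}{f_0(X_i)} .$$
The sum runs over disjoint sets of sizes $q_0,\dots,q_m$. By independence,
$$EZ_{\omega,q}\le2n^{|q|}\prod_{j=0}^m|D_j|^{q_j}\le L^Cn^{|q|}\exp\Big(-\sum_{j\ge1}q_jt_j^*\Big).$$
By (A.2) and Step 3, the variable
$$\sum_{\omega,q}Z_{\omega,q}\,n^{-|q|}\exp\Big\{-\sum_{j\ge1}(p-q_j)t_j^*\Big\}$$
has mean at most $L^C$. It is therefore at most $L^{C+1}$ with probability tending to one.

Given $\theta$, $I$ and the $I_j$, set $I_0=I\setminus\bigcup_{j\ge1}I_j$. By (A.3), $e^{G_I(\theta)}$ is at most a constant times one term of $Z_{\omega,q}$. Taking logarithms proves (4.1). ∎

### A.2. Two lemmas on roots

Seo and Kim [18, Section 4] used the variance equation to place one observation near each component mean. Part (c) below is a quantitative multivariate version of that idea.

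**Lemma 1.** *For fixed $m\ge1$, every root has the following properties.*

*(a) We have $\theta\in\Theta_n$, $0\preceq t_j\preceq(p+1)L$, and $|\log f_\theta(X_i)|\le CL$ for all $i$. At least $n/(2m)$ observations have $\log f_\theta(X_i)\succeq0$.*

*(b) For each fixed $c>0$ there is $c'>0$ such that $\pi_j\ge c$ implies $\lambda_{\min}(\Sigma_j)\ge c'$.*

*(c) The core $E_j$ contains at most $L^C(1+ne^{-t_j})$ observations. At least $p+1$ of them satisfy $\gamma_{ij}\ge L^{-C}\min(n,e^{t_j})$.*

*(d) If $X_i\notin E_j$, then $\gamma_{ij}$ and the $(\mu_j,\Sigma_j)$-coordinates of $u_i$ are at most $e^{-L^2/3}$ in absolute value.*

**Proof.** Fix $j$, and put $\nu_i=\gamma_{ij}/n$ and $z_i=\Sigma_j^{-1/2}(X_i-\mu_j)$. The likelihood equations give
$$\sum_i\nu_i=1,\qquad\sum_i\nu_iz_i=0,\qquad\sum_i\nu_iz_iz_i^T=\mathrm{Id}.$$
Thus $|\mu_j|\le R$ and $\lambda_{\max}(\Sigma_j)\le R^2$, so $t_j\succeq0$.

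If $\pi_j\ge c$, then $\nu_i\le1/(cn)$. By (S2), every slab of sufficiently small constant width has $\nu$-mass at most $1/2$. This proves (b).

Some component has weight at least $1/m$. Applying (b) to it gives $\log f_\theta\ge-CL$ on $B$. For that component, the set $\{|z_i|^2\le2p\}$ has $\nu$-mass at least $1/2$. It therefore contains at least $n/(2m)$ observations, and $f_\theta\ge L^{-C}$ at each of them.

For any $j$ we now have $\nu_i\le n^C\exp(t_j-|z_i|^2/2)$. With $T=L+\max(t_j,0)$, it follows that
$$\sum_{|z_i|>T}\nu_i|z_i|^2=o(1).$$
Take any $p$ or fewer points in $\{|z|\le T\}$. Some function $y(z)=e^Tz-\beta$, with $|e|=1$ and $|\beta|\le T$, vanishes on them. We have $\sum_i\nu_iy(z_i)^2\ge1$ and $y(z)^2\le4\max(T^2,|z|^2)$. Hence the *other* observations with $|z_i|\le T$ carry $\nu$-mass at least $1/(5T^2)$.

In particular, $p+1$ observations lie in an ellipsoid of volume $CT^pe^{-t_j}$. By (S3), $t_j\preceq(p+1)L$. Consequently $\lambda_{\min}(\Sigma_j)\ge e^{-2t_j}R^{-2(p-1)}\ge n^{-2p-4}$, which completes (a). Part (d) follows from (a) and the decay of the normal density.

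By (d), the preceding argument also works with $T=L$. The count in (c) follows from (S2). Set aside the $p$ core observations with the largest $\nu_i$. The other core observations carry mass at least $1/(5L^2)$, so one of them has $n\nu_i\ge L^{-C}\min(n,e^{t_j})$. The $p$ observations set aside satisfy the same bound. ∎

Call component $j$ *thin* if $t_j>K_1\log L$. Fix $K_1$ so large that the core of a thin component contains at most $n/L^3$ observations, including $p+1$ with $\gamma_{ij}>L^2$.

**Lemma 2.** *If $m<m_0$, every root has $\Delta\le-cn$. If $m\ge m_0$, every root with $G_I\ge0$ for some $|I|\le k$ has at least $m_0$ components of weight at least $c$. Such a root also satisfies $\log f_\theta(X_i)\succeq-L$ for all $i$.*

**Proof.** Consider any sequence of $m$-component mixtures converging to $f_0$ in $L_1$. Along a subsequence, the weights converge, and each $(\mu_j,\Sigma_j)$ either has a nonsingular limit or leaves every compact set. In the second case, $\phi_j\to0$ in measure on bounded sets. So $f_0$ is the sum of the limits of the convergent terms.

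Distinct normal densities are linearly independent. Each true component is therefore the limit of fitted components whose total weight tends to its true weight. This forces $m\ge m_0$, and it forces $m_0$ fitted weights to exceed a constant $c>0$ eventually.

If $m<m_0$, it follows that $h$ is bounded away from zero, and (A.1) gives the first claim. If $G_I\ge0$, then $\Delta\ge-CL$ by Lemma 1(a), so $h\le\delta$ by (A.1). The claim about the weights follows.

For the last claim, let $D$ be the ball of radius $A\log L/\sqrt L$ about $x=X_i$, where $A$ is a large constant. Since $|\nabla\log f_0|\le C\sqrt L$ on $D$, we have $\log f_0\simeq\log f_0(x)$ there.

We first show that $f_0\ge L^{p+3}/n$ on a set $D'\subset D$ with $|D'|\ge c|D|$. Let $g$ be the largest weighted true component at $x$. If $g(x)\ge n^{-1/2}$, take $D'=D$. Otherwise $|\nabla\log g(x)|\ge c\sqrt L$, so $\log g$ exceeds $\log g(x)$ by $cA\log L$ on a cap of $D$ of fixed relative volume. By (S1), this cap serves as $D'$ when $A$ is large.

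The part of $D'$ on which $\bar f_\theta/f_0\notin[1/4,4]$ has volume at most $4\delta^2nL^{-p-3}=o(|D|)$. Hence, for some $j$, we have $\pi_j\phi_j\asymp f_0$ on a fixed fraction of $D$. On that set, the quadratic $\log(\pi_j\phi_j)-\log f_0(x)$ is $O(\log L)$.

By the Remez inequality [3], the supremum of the absolute value of a quadratic on a ball is at most a constant times its supremum on any subset of fixed relative volume. Evaluating at $x$ and using (S1) gives $\log f_\theta(x)\succeq\log f_0(x)\succeq-L$. ∎

### A.3. Proof of Proposition 1

Placing a component on a tight group of observations is a classical way to produce a root [1, 5]. Flat triples in a random planar sample are studied in [9]. Here we need groups of prescribed flatness at a prescribed depth in the tail.

*Step 1: finding the groups.* Divide the indices into $\sum_jr_j$ nearly equal blocks, and reserve $r_j$ blocks for group $j$. Fix $j$, drop it from the notation, and put
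$$\tau=e^{-a},\qquad N=(L\tau^{p-r})^{1/r}.$$
For large $K$ we have $N\to\infty$, $N\tau L^p\to0$ and $NL^{2p}/n\to0$.

Choose $x_0$ with $f_0(x_0)=NL^{2p}/n$. Then $|x_0|\le C\sqrt L$, and $f_0\asymp f_0(x_0)$ within distance $L^{-1/2}$ of $x_0$. In the coordinates $(w,y)=L^2(x-x_0)\in\mathbb R^{p-1}\times\mathbb R$, each observation has density $\asymp N/n$ on the ball of radius $L^{3/2}$.

Fix small closed balls $A_1,\dots,A_r$ in $\mathbb R^{p-1}$ such that any $p$ points from different balls are affinely independent. This condition is void if $p=1$. Consider a tuple with one observation from each reserved block. Call it *flat* if $w_l\in A_l$ for all $l$ and
$$|y_l|\le1\quad(l\le p),\qquad \tau\le y_l-H(w_l)\le2\tau\quad(l>p),$$
where $H$ is the affine function interpolating the first $p$ points. The number $W$ of flat tuples has $EW\asymp N^r\tau^{r-p}=L$.

Any $p$ points of a flat tuple determine $H$ to within $C\tau$ on the balls $A_l$. Given any $l\ge1$ points of a tuple, the conditional probability of flatness is thus at most $C(N/n)^{r-l}\tau^{r-\max(l,p)}$. Therefore
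$$\frac{\operatorname{Var}W}{(EW)^2}\le C\sum_{l=1}^pN^{-l}+C\sum_{l=p+1}^r\frac{(N\tau)^{r-l}}{L}\longrightarrow0 .$$

The empirical covariance matrix of a flat tuple is bounded and has determinant $\asymp\tau^2$. Indeed, the map $(w,y)\mapsto(w,(y-H(w))/\tau)$ sends flat tuples into a compact set of affinely spanning configurations.

Given the tuple, the probability that another observation lies within Mahalanobis distance $L$ of its mean is at most $CNL^p\tau=o(1)$. The expected number of flat tuples with such a neighbor is therefore $o(L)$. So some flat tuple has no such neighbor, and we take it as $J_j$.

*Step 2: constructing the maximizer.* Allow free positive weights and consider
$$F(g)=\sum_i\log g(X_i)-n\int g,\qquad g=g_0+g_1+\dots+g_s .$$
Here $g_0$ has $m_0$ components, whose parameters range over the closed ball of radius $L/\sqrt n$ about those of $f_0$. For $j\ge1$, let $g_j=\pi_j\phi_j$. In coordinates that standardize $J_j$, let $(n\pi_j/r_j,\mu_j,\Sigma_j)$ range over a small fixed closed ball about $(1,0,\mathrm{Id})$.

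Uniformly on this product of balls, $g_0/f_0\to1$ on $B$, and $g_j(X_i)\le n^Ce^{-L^2/4}$ for $i\notin J_j$. For $i\in J_j$,
$$g_j(X_i)\asymp\frac{L^{2p}}{n\tau_j},\qquad\frac{g_j(X_i)}{f_0(X_i)}\asymp\frac1{N_j\tau_j}\to\infty .$$
Let $J_0$ be the set of the remaining indices. Then, uniformly,
$$F(g)=\sum_{j=0}^sF_j(g_j)+o(1),\qquad F_j(g_j)=\sum_{i\in J_j}\log g_j(X_i)-n\int g_j .$$

For $j\ge1$, $F_j$ is, up to an additive constant, a fixed function of the standardized parameters. Its unique maximum is at the center of the ball.

For $F_0$, let $\xi$ be $\sqrt n$ times the displacement from the true parameter. The first three derivatives of $\log g_0(x)$ are bounded by a polynomial in $|x|$. Taylor expansion gives, uniformly for $|\xi|\le L$,
$$F_0(g_0)-F_0(f_0)=\xi^TU_n-\tfrac12\xi^T\mathcal I\xi+o_P(1),\qquad U_n=O_P(1).$$
The information matrix $\mathcal I$ is positive definite, because distinct normal densities are linearly independent over the polynomials.

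Consequently $\sum_jF_j$ falls short of its maximum by a fixed positive amount on the boundary of the product. So $F$ attains its maximum in the interior. Stationarity under scaling gives $\int g=1$ there. Since $F=\ell-n$ on probability densities, this point is a local maximizer of $\ell$.

*Step 3: its properties.* Label the components of $g_0$ last. Since $(N_j\tau_j)^{r_j}=L\tau_j^p$,
$$\Delta=-\sum_jr_j\log(N_j\tau_j)+O_P(1)\simeq p\sum_ja_j .$$
Also $e^{-t_j}\asymp L^{-2p}\tau_j$ for $j\le s$. This proves (a), and the assertions about densities were obtained in Step 2.

For $i\in J_j$, the $\pi_j$-coordinate of $u_i$ is $\gamma_{ij}-\gamma_{im}=(1+o(1))/\pi_j$. The $(\mu_j,\Sigma_j)$-coordinates are at most $C\|\Sigma_j^{-1}\|\le L^Ce^{2a_j}$. Outside $J_j$, component $j$ contributes $o(1)$ to $\gamma_{ij}$ and to $u_i$. The components of $g_0$ have bounded $\gamma_{il}$ and contribute at most $CL$ to each score. This proves (b) and (c). ∎

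### A.4. Proof of Theorem 2

Consider a root with $G^{\rm sc}\ge0$. By Lemmas 1 and 2, $m_0$ of its components have weights and eigenvalues bounded below. Call the remaining component $j$, so that $t\simeq t_j$. Theorem 1 with $I=\emptyset$ gives $\Delta\preceq pt$. We claim that
$$G^{\rm sc}\preceq kL+(p-q)t,\qquad q=\min(k,p+1). \tag{A.4}$$

If $j$ is not thin, this follows directly from Theorem 1. Suppose that $j$ is thin. Observations outside $E_j$ have $\|u_i\|\le CL$, by Lemma 1(b) and (d). On the other hand, $p+1$ observations in $E_j$ have $\gamma_{ij}>L^2$, while $\gamma_{il}\le1/\pi_l\le C$ for $l\ne j$. The weight coordinates of $u_i$ are the differences $\gamma_{il}-\gamma_{im}$, so these observations have $\|u_i\|\ge(L^2-C)/2$. At least $q$ deleted observations therefore lie in $E_j$, and Theorem 1 gives (A.4).

In each case below, the constructed root makes the supremum of the criterion at least $cL$. Since $G^{\rm lik}\le G^{\rm sc}$, the preceding bounds and Lemma 2 apply to every selected root.

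(i) Apply Proposition 1 with $r_1=k$ and $a_1=K\log L$. The score-based rule deletes exactly $J_1$, so this root has $G^{\rm sc}\simeq kL$.

At a selected root, (A.4) gives $kL\preceq kL-t$. Hence $t\simeq0$ and $\Delta\preceq0$. By Lemma 2, $\Delta\succeq G^{\rm sc}-kL\succeq0$.

(ii) Take $r_1=p+1$ and $a_1=L$. All log likelihood terms of this root are $\preceq0$, so it has $G^{\rm lik}\succeq pL$.

At a selected root the deleted terms are $\succeq0$, by Lemma 1(a). Thus $pL\preceq\Delta\preceq pt$.

If $k>p$, let $I'$ index $p+1$ observations in $E_j$. Enlarge it to a set $I$ of size $k$, using observations with $\log f_\theta\succeq0$. Then
$$pL\preceq G^{\rm lik}\le G_I\preceq G_{I'}\preceq(p+1)L-t .$$
So $t\simeq L$ and $\Delta\simeq pL$.

(iii) Take $r_1=p+1$ and $a_1=(p+1)L-K\log L$. Both rules delete $k$ members of $J_1$, so both criteria are $\simeq p(p+1-k)L$ at this root.

At a root selected by either rule, (A.4) gives $p(p+1-k)L\preceq kL+(p-k)t$, that is, $t\succeq(p+1)L$. Lemma 1(a) gives the reverse bound. Finally, Lemma 2 gives
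$$\Delta\succeq p(p+1-k)L-kL=(p-k)(p+1)L\ge pL. \qquad ∎$$

### A.5. Proof of Theorem 3

For $G^{\rm lik}$, apply Proposition 1 with $r_j=p+1$ and $a_j=L$ for all $j$. As in part (ii) above, every selected root has $\Delta\succeq spL$.

For $G^{\rm sc}$, make the first group a decoy. Take
$$r_1=\max(k,p+1),\quad a_1=K\log L,\qquad r_j=2r_1,\quad a_j=\tfrac12L-K'\log L\quad(j\ge2),$$
with $K'$ large. The score norms are at least $0.8n/r_1$ on $J_1$, at most $0.6n/r_1+o(n)$ on the other groups, and at most $CL$ elsewhere. All $k$ deletions therefore fall in $J_1$, and
$$G^{\rm sc}\simeq kL+(s-1)pL/2 .$$
By Lemma 2, every selected root has $\Delta\succeq(s-1)pL/2$.

For either rule, Lemmas 1 and 2 show that $m_0$ components of a selected root have $t_j\simeq0$. Theorem 1 then gives $\Delta\preceq spt$. Hence $t\succeq(s-1)L/(2s)\ge L/4$. ∎

### A.6. Proofs of Theorem 4 and Corollary 1

Put $k=m(p+1)$.

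*A lower bound for the supremum.* Apply Proposition 1 with $r_j=p+1$ and $a_j=K\log L$ for all $j$. The resulting root has $\Delta\simeq0$.

At least $k$ observations have $\log f_0(X_i)\preceq-L$. Indeed, take a ball of radius $L^{-2}$ about a point where $f_0=L^{2p+1}/n$. The number of observations in it is binomial with mean $\asymp L$. By Proposition 1(b) and (c), these observations have $d_{ij}\succeq L$ for every $j$.

One of them is available at each deletion, so every observation deleted at turn $j$ has $d_{ij}\succeq L$. Such an observation either belongs to a group or has $\gamma_{ij}\le C$. In both cases $\log f_\theta(X_i)\preceq-L$. Thus this root, and hence every selected root, satisfies
$$G^{\rm cw}\succeq kL. \tag{A.5}$$

*The selected root.* Let $I$ be its deleted set. Call a thin component *charged* if all $p+1$ observations deleted at its turn lie in its core, and *uncharged* otherwise.

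Let $j$ be uncharged. Some observation deleted at its turn lies outside $E_j$, and so has $d_{ij}\le CL$ by Lemma 1(a) and (d). It follows that $\gamma_{ij}\le L^2$ for all $i\notin I$. In particular, $I$ contains the $p+1$ core observations with $\gamma_{ij}>L^2$. Moreover,
$$\sum_{i\notin I}\gamma_{ij}\le L^2\cdot n/L^3+o(1)=o(n).$$
Since $\sum_i\gamma_{ij}=n$ and $\gamma_{ij}\le1/\pi_j$, we get $\pi_j\le2k/n$. Therefore $\sum_{i\notin I}\pi_j\gamma_{ij}=o(1)$.

Remove all uncharged components and renormalize the weights, obtaining $\theta'\in\Theta_n$. The last estimate gives $G_I(\theta)\le G_I(\theta')+o(1)$. Apply Theorem 1 to $\theta'$, assigning to each charged component the observations deleted at its turn. This gives
$$G^{\rm cw}\preceq kL-\sum_{l\text{ charged}}t_l .$$
By (A.5), every charged component has $t_l\preceq0$. Hence so does every component of $\theta'$.

Now restore one uncharged component $j$ to $\theta'$, with weight zero. Apply Theorem 1 again, assigning to $j$ its $p+1$ deleted core observations and assigning nothing to the other components. This gives $G^{\rm cw}\preceq kL-t_j$, so $t_j\preceq0$ by (A.5).

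Thus $t\simeq0$. Theorem 1 gives $\Delta\preceq0$, while Lemma 2 and (A.5) give $\Delta\succeq0$. This proves Theorem 4.

For Corollary 1, Theorem 4 gives $|\Delta(\hat\theta_m)|\le C\log\log n$ for $m_0\le m\le M$. Lemma 2 gives $\Delta(\hat\theta_m)\le-cn$ for $m<m_0$. The two conditions on $c_n$ exclude the larger and the smaller orders, respectively. ∎

## References

[1] Améndola, C., Drton, M., Sturmfels, B. (2015). Maximum likelihood estimates for Gaussian mixtures are transcendental. arXiv:1508.06958.

[2] Boucheron, S., Bousquet, O., Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9, 323–375.

[3] Brudnyi, Yu. A., Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.* 7, 345–356.

[4] Chen, J., Tan, X. (2009). Inference for multivariate normal mixtures. *J. Multivariate Anal.* 100, 1367–1383.

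[5] Day, N. E. (1969). Estimating the components of a mixture of normal distributions. *Biometrika* 56, 463–474.

[6] Dümbgen, L., Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* 29, 124–152.

[7] Gassiat, E., van Handel, R. (2013). Consistent order estimation and minimal penalties. *IEEE Trans. Inform. Theory* 59, 1115–1128.

[8] Giné, E., Koltchinskii, V. (2006). Concentration inequalities and asymptotic results for ratio type empirical processes. *Ann. Probab.* 34, 1143–1216.

[9] Grimmett, G., Janson, S. (2003). On smallest triangles. *Random Structures Algorithms* 23, 206–223.

[10] Hathaway, R. J. (1985). A constrained formulation of maximum-likelihood estimation for normal mixture distributions. *Ann. Statist.* 13, 795–800.

[11] Kasahara, H., Shimotsu, K. (2019). Testing the order of multivariate normal mixture models. arXiv:1902.02920.

[12] Keribin, C. (2000). Consistent estimation of the order of mixture models. *Sankhyā A* 62, 49–66.

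[13] Kim, D., Seo, B. (2014). Assessment of the number of components in Gaussian mixture models in the presence of multiple local maximizers. *J. Multivariate Anal.* 125, 100–120.

[14] Laskowski, M. C. (1992). Vapnik–Chervonenkis classes of definable sets. *J. London Math. Soc.* 45, 377–384.

[15] Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. *Ann. Statist.* 11, 86–94.

[16] Liu, X., Shao, Y. (2004). Asymptotics for the likelihood ratio test in a two-component normal mixture model. *J. Statist. Plann. Inference* 123, 61–81.

[17] McLachlan, G., Peel, D. (2000). *Finite Mixture Models.* Wiley.

[18] Seo, B., Kim, D. (2012). Root selection in normal mixture models. *Comput. Statist. Data Anal.* 56, 2454–2470.

[19] Seo, B., Lindsay, B. G. (2010). A computational strategy for doubly smoothed MLE exemplified in the normal mixture model. *Comput. Statist. Data Anal.* 54, 1930–1941.

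[20] van der Vaart, A. W., Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.

[21] Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9, 1051–1094.

[22] Wong, W. H., Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* 23, 339–362.
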